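\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bbm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\gH}{\gamma_{\mathsf H}}
\newcommand{\wH}{\omega_{\mathsf H}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\avg}{avg}

\title{Signed Decompositions and the Harmonic Blanket\\
for Privacy Amplification via Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of privacy amplification via shuffling look for independent,
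identically distributed messages hidden in the shuffled output. The
\emph{privacy blanket} of Balle et al.\ (CRYPTO 2019) obtains them from the
pointwise \emph{minimum} of the users' output densities, and Su, Cheng and Wang
(2025) proved that no decomposition of the local randomizer does better. These
decompositions require every user's left-over part to be non-negative.

In this work, we ask whether that requirement is necessary, and show that it is
not. Shuffling removes the negativity of a signed decomposition under a sharp
variance condition. As a consequence, the minimum can be replaced by the
\emph{harmonic mean}. If $n$ arbitrary densities have a harmonic mean of mass
$N/n$, then their shuffled samples are within total variation $Ce^{-cN}$ of
$\lfloor(1-\theta)N\rfloor$ i.i.d.\ samples from the normalized harmonic mean,
together with an independent remainder. The constants depend only on $\theta$.
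No assumption is made on local privacy or on the message space, and both the
number of samples and the form of the error are optimal in general. For the
joint composition of $m$ randomized responses with small budget $\varepsilon_1$
each, the blanket mass grows from $e^{-\Theta(m\varepsilon_1)}$ to
$e^{-\Theta(m\varepsilon_1^2)}$. For the Gaussian mechanism, it becomes bounded
below independently of the dimension.
\end{abstract}

\section{Introduction}

In the single-message shuffle model~\cite{cheu,erlingsson}, each user applies a
local randomizer $\R$ to their data, and a shuffler hides who sent which
message. The result is much more private than a single report, because the
messages of the other users serve as noise. We call these other users the
\emph{crowd}. Their messages are independent but not identically distributed,
which makes the shuffled output hard to analyze directly.

The usual remedy is to find an i.i.d.\ crowd inside the real one. The
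\textbf{clone paradigm}~\cite{feldman} and the \textbf{privacy
blanket}~\cite{balle} both write each user's output distribution as a common
part plus a left-over part, and keep only the messages drawn from the common
part. Su, Cheng and Wang~\cite{su} placed these arguments in one framework, the
\textbf{general clone}, and proved that the blanket is optimal in it. The reason
is short: left-overs are non-negative, so a common part cannot exceed
$\inf_x\R(x)(y)$.

This infimum can be very small. It tends to zero with the dimension for the
Gaussian mechanism, and with the number of attributes for a joint composition
calibrated by advanced composition, although the privacy of a single report
stays fixed in both cases. On the other hand, the adversary never observes an
individual left-over. A reduction only has to sample all of the left-overs
together, after shuffling. This leads to our question:
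\begin{center}
\emph{Must the left-overs be non-negative? If not, how large can the blanket be?}
\end{center}

\subsection{Our contributions}

\paragraph{Signed decompositions.}
We allow each left-over to be a signed measure. For signed measures with bounded
densities with respect to their average, we prove a dichotomy
(Theorem~\ref{thm:dichotomy}). If their variances add up to a positive quantity
for every test function, with a margin, then the shuffled product has
exponentially small negative mass. If the sum is negative for some test
function, again with a margin, then the negative mass is exponentially large.

\paragraph{The harmonic blanket.}
Our main result (Theorem~\ref{thm:main}) concerns arbitrary distributions
$Q_1,\dots,Q_n$. Let
\[
H(y)=\Big(\frac1n\sum_{j=1}^n\frac1{Q_j(y)}\Big)^{-1},\qquad N=n\int H .
\]
Up to error $Ce^{-cN}$, the shuffled output consists of
$\lfloor(1-\theta)N\rfloor$ i.i.d.\ samples from $H/\int H$ and an independent
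remainder. Here $C$ and $c$ depend only on $\theta\in(0,1)$. Binary randomized
response shows that $1-\theta$ cannot be replaced by $1+\theta$, that no larger
power mean works, and that the error cannot be smaller than $e^{-O(N)}$ in
general (Theorem~\ref{thm:optimal}).

\paragraph{Joint and parallel composition.}
The harmonic blanket keeps the composition rules that~\cite{su} found for the
ordinary one (Theorem~\ref{thm:composition}). Its worst-case mass is determined
by R\'enyi divergences of order $2$, whereas the ordinary mass is determined by
order $\infty$. For $m$ binary randomized responses with bias $\tau$, the mass
is $(1-\tau^2)^m$ in place of $(1-\tau)^m$.

\paragraph{Privacy amplification bounds.}
The blanket formula of~\cite{balle,su} applies to the new samples, up to the
additive error above (Theorem~\ref{thm:reduction}). The same reduction protects
groups of users and allows every user to have a different randomizer. We also
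derive a closed-form bound that holds for all datasets
(Theorem~\ref{thm:closed}).

\subsection{Related Work}

The closest work is~\cite{su}, whose optimality theorem concerns non-negative
decompositions. Takagi and Liew~\cite{takagi} analyze the blanket bound beyond
pure local privacy. They enclose the true privacy in a band between the blanket
bound and the lower bound from constant crowds, and characterize when the band
collapses. Their upper bound uses the pointwise minimum. Shvets~\cite{shvets}
obtains Gaussian asymptotics for datasets of fixed composition under a fixed
full-support randomizer. Our theorem is uniform over all randomizers and has
exponentially small error.

Han and Niles-Weed~\cite{han} compare a shuffled sample with i.i.d.\ samples
from the \emph{arithmetic} mean. Under a bound on the $\chi^2$-capacity and an
overlap condition, they show that $o(n)$ of the shuffled messages are nearly
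i.i.d. That is a statement about a marginal distribution, whereas a privacy
reduction also needs independence from all remaining messages.
Roos~\cite{roos} approximates such sums by i.i.d.\ sums with signed corrections.
The structure theorem of Daskalakis, Kamath and Tzamos~\cite{dkt} splits off a
discretized Gaussian, with parameters that depend on the alphabet size.

Several of our tools are borrowed. The permanent formula for the $L^2$ norm, and
Lemma~\ref{lem:wick} for positive semidefinite doubly stochastic matrices, are
from~\cite{han}. The proof of Lemma~\ref{lem:permanent} adapts Sinkhorn
scaling~\cite{sinkhorn} and the expansion behind McCullagh's determinant
approximation~\cite{mccullagh} to signed matrices. Barvinok~\cite{barvinok}
proves non-vanishing of permanents under an entrywise condition; ours is
spectral. Taking the positive part of a signed kernel to obtain a reduction
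appears in Lou, Bresler and Pananjady~\cite{lou}. The Cauchy--Schwarz step that
produces the harmonic mean is in the spirit of Stam's inequality~\cite{stam}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:review} recalls the
blanket analysis. Section~\ref{sec:signed} studies signed decompositions, and
Section~\ref{sec:harmonic} constructs the harmonic blanket.
Section~\ref{sec:privacy} derives the privacy bounds.
Sections~\ref{sec:discussion} and~\ref{sec:limitation} discuss open questions and
limitations. Appendix~\ref{app:permanent} proves two lemmas on permanents.

\section{Preliminaries}\label{sec:prelim}

Measures on the message space $\mathbb{Y}$ are identified with their densities
with respect to a common reference measure, and $\one_y$ is the point mass at
$y$. We write $\|\cdot\|_1$ for the total variation norm, so the total variation
distance is $\frac12\|P-Q\|_1$.

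\begin{definition}[Shuffled Product]
For finite signed measures $\nu_1,\dots,\nu_n$, the shuffled product
$\nu_1\odot\dots\odot\nu_n$ is the average of
$\nu_{\sigma(1)}\times\dots\times\nu_{\sigma(n)}$ over all permutations
$\sigma$. We regard it as a measure on multisets. For distributions of
multisets, $\odot$ denotes the law of the union of independent samples.
\end{definition}

Throughout, the protected user is user $0$, and $n$ is the size of the crowd.
For neighboring datasets $X^b=(x_0^b,x_1,\dots,x_n)$, $b\in\{0,1\}$, the
shuffled output is
\[
\mathcal M_S(X^b)=\R(x_0^b)\odot Q_1\odot\dots\odot Q_n,\qquad Q_j=\R(x_j).
\]

\begin{definition}[Differential Privacy]
Let $D_{e^\varepsilon}(P\|Q)=\int[P-e^\varepsilon Q]_+$. The shuffled protocol
is $(\varepsilon,\delta)$-DP if
$D_{e^\varepsilon}(\mathcal M_S(X^0)\|\mathcal M_S(X^1))\le\delta$ for all
neighboring datasets. A randomizer is $\varepsilon_0$-LDP if
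$\R(x)\le e^{\varepsilon_0}\R(x')$ for all $x,x'\in\mathbb X$.
\end{definition}

The divergence $D_{e^\varepsilon}$ does not increase under post-processing. It
changes by at most $(1+e^\varepsilon)\zeta$ when each argument moves by $\zeta$
in total variation distance.

\begin{definition}[Samples Contained in a Crowd]
The crowd $(Q_1,\dots,Q_n)$ \emph{contains $k$ samples of $\omega$ with error
$\zeta$} if there is a distribution $\Lambda$ on multisets of size $n-k$ such
that
\[
\tfrac12\big\|Q_1\odot\dots\odot Q_n-\omega^{\odot k}\odot\Lambda\big\|_1\le\zeta .
\]
\end{definition}

\section{Review of Existing Analysis Techniques}\label{sec:review}

The privacy blanket~\cite{balle} is the measure
$\gamma\omega(y)=\inf_x\R(x)(y)$, where $\omega$ is a distribution and $\gamma$
is the \emph{blanket mass}. Each user can be viewed as sampling from $\omega$
with probability $\gamma$, and from a left-over distribution otherwise. By a
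Chernoff bound, every crowd therefore contains $\lfloor(1-\theta)\gamma n\rfloor$
samples of $\omega$ with error $e^{-\theta^2\gamma n/2}$. The bound obtained from
this decomposition is at least as good as that of any general
clone~\cite[Theorem~6]{su}.

Once the crowd is i.i.d., the divergence has an exact expression.

\begin{lemma}[{\cite{balle}; \cite[Theorem~12]{su}}]\label{lem:parv}
Let $P_0,P_1$ be distributions that are absolutely continuous with respect to
$\omega$. Let $L_1,L_2,\dots$ be i.i.d.\ copies of
$L=(P_0(Y)-e^\varepsilon P_1(Y))/\omega(Y)$, where $Y\sim\omega$. Then
\[
D_{e^\varepsilon}\big(P_0\odot\omega^{\odot k}\,\|\,P_1\odot\omega^{\odot k}\big)
=\frac1{k+1}\,\E\Big[\sum_{i=1}^{k+1}L_i\Big]_+ .
\]
\end{lemma}

The right-hand side can be evaluated by FFT~\cite{su,takagi}. With
$\omega=\R(z)$ and $k=n$, it is the exact divergence for the constant crowd
$(z,\dots,z)$, and hence a lower bound on $\delta$. In that case $L$ is called
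the \emph{lower-bound GPARV} (generalized privacy amplification random
variable) in~\cite{su}.

\section{Signed Decompositions}\label{sec:signed}

In this section, we drop the sign constraint and determine when shuffling
restores it.

\subsection{Definition of signed decomposition}

\begin{definition}[Signed Decomposition]
Given a distribution $\omega$ and real numbers $\gamma_j$, write
$Q_j=\gamma_j\omega+\mathrm{LO}_j$, where $\mathrm{LO}_j$ is a signed measure of
mass $1-\gamma_j$. The \emph{tagged message} of user $j$ is the signed measure
of mass one
\[
\nu_j=\gamma_j\one_\bot+\mathrm{LO}_j\qquad\text{on }\mathbb Y\cup\{\bot\}.
\]
\end{definition}

The post-processing that replaces each $\bot$ by a fresh sample of $\omega$ maps
$\nu_1\odot\dots\odot\nu_n$ to $Q_1\odot\dots\odot Q_n$, and it does not
increase $\|\cdot\|_1$. To obtain a reduction, it therefore suffices that
$\nu_1\odot\dots\odot\nu_n$ be close to a distribution.

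\subsection{Shuffling removes negativity}

Let $J$ be the $n\times n$ all-ones matrix, and let $h_n$ be the complete
homogeneous symmetric polynomial of degree $n$. The next two lemmas are proved
in Appendix~\ref{app:permanent}.

\begin{lemma}\label{lem:wick}
If $A$ is a complex $n\times n$ matrix and $A/n$ has singular values
$\sigma_1,\dots,\sigma_n$, then $|\per A|\le n!\,h_n(\sigma_1,\dots,\sigma_n)$.
\end{lemma}

\begin{lemma}\label{lem:permanent}
For all $B\ge1$ and $\rho\in(0,1)$ there are $\alpha\in(0,1)$ and $n_0$ with the
following property. Let $n\ge n_0$, and let $F$ be a real $n\times n$ matrix with
$|F_{ij}|\le B$ and $\|F\|_{\mathrm{op}}\le\rho n$. If all row means and column
means of $F$ lie in $[-\alpha,\alpha]$, then $\per(J+F)>0$.
\end{lemma}

Note that a constant fraction of the entries of $J+F$ may be negative. We now
apply these lemmas to shuffled products. Inner products and unlabeled norms are
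those of $L^2(\mu)$.

\begin{lemma}\label{lem:positive}
For all $B\ge1$ and $\rho\in(0,1)$ there are $\alpha\in(0,1)$ and $c,C>0$ with
the following property. Let $\mu$ be a distribution, and let
$\nu_j=(1+f_j)\mu$, where $\int f_j\,d\mu=0$, $|f_j|\le B$, and
\begin{equation}\label{eq:spectral}
\frac1n\sum_{j=1}^n\langle f_j,g\rangle^2\le\rho^2\|g\|^2
\qquad\text{for all }g\in L^2(\mu).
\end{equation}
Put $\bar f=\frac1n\sum_jf_j$. Then the density $Z$ of
$\nu_1\odot\dots\odot\nu_n$ with respect to $\mu^n$ satisfies
\[
\int Z^2\,d\mu^n\le Ce^{Cn\|\bar f\|^2},\qquad
\mu^n(Z\le0)\le Ce^{-cn}+n\,\mu(|\bar f|>\alpha).
\]
\end{lemma}

\begin{proof}
We have $Z(y_1,\dots,y_n)=\per(J+F)/n!$ with $F_{ij}=f_j(y_i)$. Put
$s=(1-\rho^2)/2$.

Expanding the square gives $\int Z^2d\mu^n=\per(\Gamma)/n!$, where
$\Gamma_{jl}=\langle1+f_j,1+f_l\rangle$. The non-zero eigenvalues of $\Gamma/n$
are those of the quadratic form $g\mapsto\frac1n\sum_j\langle1+f_j,g\rangle^2$.
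Write $g=t+g_0$ with $t$ constant and $g_0\perp1$, and let
$u=\bar f/\|\bar f\|$, or $u=0$ if $\bar f=0$. The form equals
\[
t^2+2t\langle\bar f,g_0\rangle+\frac1n\sum_j\langle f_j,g_0\rangle^2
\le\Big(1+\frac{\|\bar f\|^2}{s}\Big)t^2
+\Big[s\langle u,g_0\rangle^2+\frac1n\sum_j\langle f_j,g_0\rangle^2\Big].
\]
The form in brackets has eigenvalues $\lambda_i\le1-s$ with
$\sum_i\lambda_i\le B^2+1$. By Lemma~\ref{lem:wick} and the monotonicity of
eigenvalues,
\[
\int Z^2d\mu^n\le\Big(1+\frac{\|\bar f\|^2}{s}\Big)^n\prod_i\frac1{1-\lambda_i}
\le\exp\Big(\frac{n\|\bar f\|^2+B^2+1}{s}\Big).
\]

For the second claim, take $\alpha$ and $n_0$ from Lemma~\ref{lem:permanent} with
parameters $B$ and $\sqrt{1-s}$. By enlarging $C$ we may assume $n\ge n_0$. Let
$y_1,\dots,y_n$ be i.i.d.\ from $\mu$. The row means of $F$ are $\bar f(y_i)$,
which accounts for the last term in the bound. By Hoeffding's inequality and a
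union bound, with probability at least $1-Ce^{-cn}$ we have
\[
\Big|\frac1n\sum_if_j(y_i)\Big|\le\alpha,\qquad
\Big|\frac1n\sum_if_j(y_i)f_l(y_i)-\langle f_j,f_l\rangle\Big|\le s
\qquad\text{for all }j,l.
\]
The first inequality controls the column means. By~\eqref{eq:spectral}, the
matrix $(\langle f_j,f_l\rangle/n)_{jl}$ has norm at most $\rho^2$, so the second
gives $\|F^\top F/n^2\|_{\mathrm{op}}\le\rho^2+s=1-s$.
Lemma~\ref{lem:permanent} now yields $Z>0$.
\end{proof}

Condition~\eqref{eq:spectral} has a simple meaning. For a signed measure $\nu$ of
mass one, let $\Var_\nu(g)=\int g^2d\nu-(\int g\,d\nu)^2$, which may be negative.
If $\mu=\sum_j\pi_j\nu_j$ for probability weights $\pi_j$, then
$\sum_j\pi_jf_j=0$ and $\int g\,d\nu_j=\int g\,d\mu+\langle f_j,g\rangle$. Hence
\begin{equation}\label{eq:totalvariance}
\sum_j\pi_j\Var_{\nu_j}(g)=\Var_\mu(g)-\sum_j\pi_j\langle f_j,g\rangle^2 .
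\end{equation}

\begin{theorem}[Variance Criterion]\label{thm:dichotomy}
For all $B\ge1$ and $s\in(0,1)$ there are $c,C>0$ with the following property.
Let $\nu_1,\dots,\nu_n$ be signed measures of mass one whose average $\mu$ is a
distribution, and suppose that $|\nu_j|\le B\mu$.
\begin{enumerate}
\item If $\frac1n\sum_j\Var_{\nu_j}(g)\ge s\Var_\mu(g)$ for all $g\in L^2(\mu)$,
then $\|\nu_1\odot\dots\odot\nu_n\|_1\le1+Ce^{-cn}$.
\item If $\frac1n\sum_j\Var_{\nu_j}(g)<-s\Var_\mu(g)$ for some $g\in L^2(\mu)$,
then $\|\nu_1\odot\dots\odot\nu_n\|_1\ge e^{cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\nu_j=(1+f_j)\mu$, so that $\bar f=0$ and $|f_j|\le B+1$. In the first
case, \eqref{eq:totalvariance} gives~\eqref{eq:spectral} with $\rho^2=1-s$. The
norm equals $1+2\int_{Z\le0}|Z|\,d\mu^n$, and the claim follows from
Lemma~\ref{lem:positive} and the Cauchy--Schwarz inequality.

In the second case, the operator $g\mapsto\frac1n\sum_j\langle f_j,g\rangle f_j$
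has an eigenvalue larger than $1+s$. A corresponding unit eigenfunction $g$ has
mean zero, satisfies $|g|\le(B+1)^2$, and has $\sum_j\Var_{\nu_j}(g)\le-sn$.
Testing against $e^{\mathrm it\sum_ig(y_i)}$ gives
\[
\|\nu_1\odot\dots\odot\nu_n\|_1\ge\prod_j\Big|\int e^{\mathrm itg}d\nu_j\Big|
=\exp\Big(-\frac{t^2}2\sum_j\Var_{\nu_j}(g)+O_B(nt^3)\Big)
\]
for small $t>0$. It remains to fix $t$ small enough in terms of $B$ and $s$.
\end{proof}

\section{The Harmonic Blanket}\label{sec:harmonic}

In this section, we exhibit a blanket that meets the variance criterion for
every crowd. We then prove that it cannot be enlarged in general, and describe
its behavior under composition.

\subsection{Every crowd contains its harmonic blanket}

\begin{definition}[Harmonic Blanket]
The harmonic blanket of $(Q_1,\dots,Q_n)$ is
$H=(\frac1n\sum_j1/Q_j)^{-1}$, with $H(y)=0$ whenever some $Q_j(y)=0$. Its mass
is $\gH=\int H$, and $\wH=H/\gH$ if $\gH>0$.
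\end{definition}

We always have $H\ge\min_jQ_j$, and the inequality is strict wherever the
densities are positive and not all equal. At every such point, some left-over
$Q_j-H$ is negative.

\begin{theorem}[Harmonic Blanket Theorem]\label{thm:main}
For every $\theta\in(0,1)$ there are $\kappa,c,C>0$ with the following property.
Let $Q_1,\dots,Q_n$ and $\omega$ be distributions on any space, and let
$\gamma>0$. Suppose that
\begin{equation}\label{eq:condition}
\frac1n\sum_{j=1}^n\frac{\gamma\omega(y)}{Q_j(y)+\kappa\gamma\omega(y)}\le1
\qquad\text{for $\omega$-almost every }y.
\end{equation}
Then the crowd contains $\lfloor(1-\theta)\gamma n\rfloor$ samples of $\omega$
with error $Ce^{-c\gamma n}$. In particular, this holds for
$(\gamma,\omega)=(\gH,\wH)$.
\end{theorem}

\begin{proof}
We first use an ordinary decomposition to make the densities bounded, and then
apply a signed decomposition to the bounded part. Set
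\[
N=\gamma n,\quad k=\lfloor(1-\theta)N\rfloor,\quad T=\frac{20}\theta,\quad
\lambda=1-\frac\theta2,\quad\kappa=\frac{\theta}{32T^4}.
\]
Jensen's inequality and~\eqref{eq:condition} give
$\frac1n\sum_jQ_j\ge(1-\kappa)\gamma\omega$, so $k\le n$. By enlarging $C$, we
may assume that $N$ is large in terms of $\theta$.

\paragraph{Step 1: truncation.}
Let $\varphi_j=\min\{Q_j/(\gamma\omega),T\}$ and $a_j=\int\varphi_j\,d\omega$.
Then $\frac1n\sum_j1/(\varphi_j+\kappa)\le1+1/T$, and Jensen's inequality gives
$\frac1n\sum_j1/(a_j+\kappa)\le2$. Hence the set $I=\{j:a_j\ge1/T\}$ has size at
least $(1-4/T)n=(1-\theta/5)n$. Write $\avg$ for the uniform average over
$j\in I$. Since $(1+1/T)/(1-4/T)\le1/(1-5/T)$,
\begin{equation}\label{eq:harm}
\avg\frac1{\varphi_j+\kappa}\le\frac1{1-\theta/4}.
\end{equation}

For $j\in I$ we have $Q_j\ge\gamma a_j\widehat Q_j$, where
$\widehat Q_j=\varphi_j\omega/a_j$ is a distribution. We may thus call user $j$
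\emph{active} with probability $\gamma a_j$, independently of the others, and let
active users sample from $\widehat Q_j$. Let $S\subseteq I$ be the set of active
users. Given $S$, the other messages are independent of the active ones. It
suffices to show that, with probability $1-Ce^{-cN}$ over $S$, the crowd
$(\widehat Q_j)_{j\in S}$ contains $k$ samples of $\omega$ with error $Ce^{-cN}$.
Indeed, $k$ and $\omega$ do not depend on $S$, so the remainders can be averaged
over $S$.

\paragraph{Step 2: the signed decomposition.}
Decompose $\widehat Q_j$ with $\gamma_j=\lambda/a_j$. Put $\bar a=\avg a_j$,
$\bar\varphi=\avg\varphi_j$ and $\pi_j=a_j/(|I|\bar a)$. The tagged messages and
their weighted average are
\[
\nu_j=\frac{(\varphi_j-\lambda)\omega+\lambda\one_\bot}{a_j},\qquad
\mu=\sum_{j\in I}\pi_j\nu_j=\frac{(\bar\varphi-\lambda)\omega+\lambda\one_\bot}{\bar a}.
\]
By~\eqref{eq:harm} and Jensen's inequality,
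$\bar\varphi-\lambda\ge\theta/4-\kappa\ge\theta/8$. Hence $\mu$ is a
distribution and $\frac12\le\bar a\le T$. Moreover $\nu_j=(1+f_j)\mu$ with
$\int f_j\,d\mu=0$ and $|f_j|\le B:=16T^3/\theta$.

\paragraph{Step 3: the variance criterion.}
Let $g\in L^2(\mu)$. Adding a constant changes neither variances nor
$\langle f_j,g\rangle$, so assume $g(\bot)=0$. Put
\[
m_j=\int g\,d\nu_j,\quad\bar m=\avg m_j,\quad v=\avg(m_j-\bar m)^2,\quad
U=\int(g-\bar m)^2d\omega+\bar m^2 .
\]
This is where the harmonic mean enters. At almost every $y\in\mathbb Y$, the
Cauchy--Schwarz inequality and~\eqref{eq:harm} give
\[
\avg\,(\varphi_j+\kappa)(g-m_j)^2\ge(1-\theta/4)(g-\bar m)^2 .
\]
Also $\avg(g-m_j)^2=(g-\bar m)^2+v$. Therefore
\begin{align*}
\bar a\sum_j\pi_j\Var_{\nu_j}(g)
&=\avg\int(\varphi_j-\lambda)(g-m_j)^2d\omega+\lambda\avg m_j^2\\
&\ge\Big(1-\frac\theta4-\kappa-\lambda\Big)\int(g-\bar m)^2d\omega
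-(\kappa+\lambda)v+\lambda(v+\bar m^2)\ \ge\ \frac\theta8U-\kappa v .
\end{align*}
Since $m_j-\bar m=\int(g-\bar m)\,d\nu_j$ and
$|\nu_j|\le T^2(\omega+\one_\bot)$, we have $v\le2T^4U$. The last expression is
thus at least $\theta U/16$. On the other hand,
$\bar a\Var_\mu(g)\le\bar a\int(g-\bar m)^2d\mu\le TU$. With
$s=\theta/(32T)$, identity~\eqref{eq:totalvariance} yields
\begin{equation}\label{eq:gap}
\sum_j\pi_j\langle f_j,g\rangle^2\le(1-2s)\Var_\mu(g)
\qquad\text{for all }g\in L^2(\mu).
\end{equation}

\paragraph{Step 4: passing to the active users.}
Let $M=\E|S|=\gamma|I|\bar a$. Then $N/4\le M\le TN$ and
$\Pr[j\in S]=M\pi_j$. For non-empty $S$, define
\[
\bar f_S(y)=\frac1{|S|}\sum_{j\in S}f_j(y),\qquad
K_S(y,y')=\frac1{|S|}\sum_{j\in S}f_j(y)f_j(y')-\sum_{j\in I}\pi_jf_j(y)f_j(y').
\]
For fixed $y,y'$, each of $|S|-M$, $|S|\bar f_S(y)$ and $|S|K_S(y,y')$ is a sum
of independent terms of size $O(B^2)$, with total mean zero and variance
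$O(B^4M)$. By Bernstein's inequality there is $c_1=c_1(\theta)>0$ such that, for
every $\eta\in(0,1)$, each exceeds $\eta M/2$ in absolute value with probability
at most $2e^{-2c_1\eta^2N}$. By Fubini's theorem and Markov's inequality, the
event
\[
\mathcal G(\eta):\quad\big||S|-M\big|\le\frac{\eta M}2,\quad
\mu(|\bar f_S|>\eta)\le e^{-c_1\eta^2N},\quad
\mu^2(|K_S|>\eta)\le e^{-c_1\eta^2N}
\]
has probability at least $1-6e^{-c_1\eta^2N}$.

Let $\alpha$ be given by Lemma~\ref{lem:positive} for $B$ and $\rho^2=1-s$. Let
$\eta\le s/2$ be a constant to be chosen below, and fix
$S\in\mathcal G(\alpha)\cap\mathcal G(\eta)$. Since $\bar f_S$ and $K_S$ are
bounded, for large $N$ we have $\|\bar f_S\|\le2\eta$ and
$\|K_S\|_{L^2(\mu^2)}\le2\eta\le s$. Together with~\eqref{eq:gap}, the latter
shows that $(f_j)_{j\in S}$ satisfies~\eqref{eq:spectral}.

\paragraph{Step 5: removing the negative part.}
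Let $Z$ be the density of $\bigodot_{j\in S}\nu_j$ with respect to $\mu^{|S|}$.
Let $\mathcal B$ be the set of tuples on which $Z\le0$ or fewer than $k$
coordinates equal $\bot$. Under $\mu^{|S|}$, the number of such coordinates is
binomial with mean
\[
|S|\lambda/\bar a\ge(1-\theta/10)(1-\theta/5)(1-\theta/2)N\ge(1-4\theta/5)N .
\]
A Chernoff bound, Lemma~\ref{lem:positive} and $\mathcal G(\alpha)$ give
$\mu^{|S|}(\mathcal B)\le C_2e^{-c_2N}$. Lemma~\ref{lem:positive} also gives
$\int Z^2d\mu^{|S|}\le C_2e^{C_2\eta^2N}$. Here $c_2$ and $C_2$ depend on
$\theta$ but not on $\eta$. Choose $\eta$ so that $C_2\eta^2\le c_2/2$. Then
\[
\int_{\mathcal B}|Z|\,d\mu^{|S|}\le\zeta:=C_2e^{-c_2N/4}.
\]
The restriction of $\bigodot_{j\in S}\nu_j$ to the complement of $\mathcal B$ is
non-negative and has mass within $\zeta$ of one. After normalization, it is a
distribution within $2\zeta$ of $\bigodot_{j\in S}\nu_j$ in $\|\cdot\|_1$. Its
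samples have at least $k$ tags, so it has the form
$\one_\bot^{\odot k}\odot\Lambda'$. Replacing every $\bot$ by a sample of
$\omega$ shows that $(\widehat Q_j)_{j\in S}$ contains $k$ samples of $\omega$
with error $\zeta$.
\end{proof}

\begin{remark}\label{rem:trim}
The term with $\kappa$ makes the theorem insensitive to a few small densities.
At each $y$, discard up to $\kappa\theta n$ users, chosen depending on $y$. Then
$1-\theta$ times the harmonic mean of the remaining densities
satisfies~\eqref{eq:condition}. The theorem therefore also covers crowds in
which every message is impossible for a few users.
\end{remark}

\subsection{Optimality of the harmonic mean}

\begin{theorem}\label{thm:optimal}
Let each $Q_j$ be the output distribution of binary randomized response, which
reports the true bit with probability $(1+\tau)/2$, where $0<\tau<1$.
\begin{enumerate}
\item Suppose that $\tau^n\le\frac12$. For every dataset, if the crowd contains
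$k\ge(1+\theta)\gH n$ samples of $\wH$ with error $\zeta$, then
$\zeta\ge(1-2^{-\theta})/4$.
\item Suppose that half of the inputs are $0$ and half are $1$. Then
$\gH=1-\tau^2$. If the crowd contains even one sample of $\wH$ with error
$\zeta$, then $\zeta\ge\tau^n/2$, which is at least $e^{-\gH n}/2$ when
$\gH\le\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every message has variance $v=(1-\tau^2)/4$, and $1/H(0)+1/H(1)=1/v$. Hence a
sample of $\wH$ has variance $H(0)H(1)/\gH^2=v/\gH$. Consider the characteristic
function, at $t$, of the number of ones, and put $x=4v\sin^2(t/2)$. For the crowd
its modulus is $u=(1-x)^{n/2}$. For $\wH^{\odot k}\odot\Lambda$ it is at most
\[
(1-x/\gH)^{k/2}\le(1-x)^{k/(2\gH)}\le u^{1+\theta}.
\]
Thus $2\zeta\ge u-u^{1+\theta}$. As $t$ varies, $u$ covers $[\tau^n,1]$, and
$u=\frac12$ gives the first claim. For a balanced dataset, $H(0)=H(1)=2v$. At
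$t=\pi$ the two moduli are $\tau^n$ and $0$, which gives the second claim.
\end{proof}

For a balanced dataset, a power mean of exponent greater than $-1$ equals $H$
times a constant greater than one. Hence Theorem~\ref{thm:main} fails for every
power mean above the harmonic mean.

\subsection{Harmonic blankets of joint and parallel compositions}

Let $\gH(\R)$ be the infimum of $\gH$ over all crowds that use $\R$. As
in~\cite{su}, the joint composition $\R_1\times\dots\times\R_m$ applies $\R_i$ to
the $i$-th attribute with independent coins and sends the tuple. The parallel
composition sends $(i,\R_i(x))$ with probability $p_i$.

\begin{theorem}\label{thm:composition}
The harmonic blanket has the following properties.
\begin{enumerate}
\item For every distribution $\mu$, we have
$1/\gH(\R)\le\sup_x\int\mu^2/\R(x)$. For an LDP randomizer with finite
alphabets, equality holds for the best $\mu$.
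\item If $\R$ is $\varepsilon_0$-LDP, then
$\gH(\R)\ge4e^{\varepsilon_0}/(e^{\varepsilon_0}+1)^2$.
\item For LDP randomizers with finite alphabets,
$\gH(\R_1\times\dots\times\R_m)=\prod_i\gH(\R_i)$.
\item For every crowd, the harmonic blanket of a parallel composition is
$H(i,y)=p_iH_i(y)$, where $H_i$ is the harmonic blanket for $\R_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\frac1{\gH}=\min_\mu\int\frac{\mu^2}H=\min_\mu\frac1n\sum_j\int\frac{\mu^2}{Q_j}.
\]
This gives the inequality in the first claim. The expression being minimized is
convex in $\mu$ and linear in the empirical distribution of the inputs, so the
minimax theorem gives equality for finite alphabets.

For the second claim, the numbers $Q_j(y)$ lie within a factor
$e^{\varepsilon_0}$ of each other. By Kantorovich's inequality, their harmonic
mean is at least $4e^{\varepsilon_0}/(e^{\varepsilon_0}+1)^2$ times their
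arithmetic mean. Integrate over $y$.

For the third claim, the product of the optimal distributions $\mu_i$ gives
``$\ge$''. The Cartesian product of $m$ datasets has harmonic blanket
$H_1\times\dots\times H_m$, which gives ``$\le$''. The last claim follows from
the homogeneity of the harmonic mean.
\end{proof}

\begin{remark}
In terms of R\'enyi divergences $\mathrm D_r$, the first claim reads
$\log(1/\gH(\R))=\min_\mu\max_x\mathrm D_2(\mu\|\R(x))$. The ordinary blanket
mass satisfies the same formula with $\mathrm D_\infty$.
\end{remark}

\section{Privacy Amplification Bounds}\label{sec:privacy}

In this section, we turn Theorem~\ref{thm:main} into privacy guarantees and
compare them with those of the optimal non-negative decomposition. We fix
$\theta$ and the corresponding constants $c,C$.

\subsection{Reduction to an i.i.d.\ crowd}

\begin{theorem}[Harmonic Blanket Reduction]\label{thm:reduction}
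Let $Q=Q_1\odot\dots\odot Q_n$ be any crowd with $\gH>0$, and let
$k=\lfloor(1-\theta)\gH n\rfloor$. For all distributions $P_0,P_1$ of finite
multisets and all $\varepsilon\ge0$,
\[
D_{e^\varepsilon}(P_0\odot Q\,\|\,P_1\odot Q)\le
D_{e^\varepsilon}\big(P_0\odot\wH^{\odot k}\,\|\,P_1\odot\wH^{\odot k}\big)
+(1+e^\varepsilon)Ce^{-c\gH n}.
\]
\end{theorem}

\begin{proof}
Replace $Q$ by $\wH^{\odot k}\odot\Lambda$ using Theorem~\ref{thm:main}. Adding
an independent sample of $\Lambda$ is a post-processing.
\end{proof}

The blanket and the post-processing do not depend on $P_0$, $P_1$ or
$\varepsilon$. In particular, $P_b$ may describe the correlated messages of a
whole group. For a single message, Lemma~\ref{lem:parv} evaluates the first
term. The next theorem removes the dependence on the crowd.

\begin{theorem}\label{thm:closed}
Suppose that the distributions $\R(x)$ are mutually absolutely continuous. Let
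$\varepsilon>0$, $a=e^\varepsilon-1$ and
$\Delta=\R(x_0^0)-e^\varepsilon\R(x_0^1)$, and put
$V_r=\sup_z\int|\Delta|^r\R(z)^{1-r}$. For $b>0$ and $r\ge2$, let $V=V_2+ab/3$
and $n'=(1-\theta)n$. Then, for every crowd,
\[
D_{e^\varepsilon}\big(\mathcal M_S(X^0)\,\|\,\mathcal M_S(X^1)\big)\le
\frac{V}{e\,a\,n'}\exp\Big(-\frac{n'a^2}{2V}\Big)+\frac{V_r}{b^{r-1}}
+(1+e^\varepsilon)Ce^{-c\gH(\R)n}.
\]
If $\R$ is $\varepsilon_0$-LDP and $b=e^{\varepsilon_0}$, the middle term can be
omitted.
\end{theorem}

\begin{proof}
Since $1/H$ is the average of the $1/Q_j$, Jensen's inequality gives
$\int|\Delta|^rH^{1-r}\le V_r$ for every $r\ge2$. Let $L$ be the variable of
Lemma~\ref{lem:parv} for $\omega=\wH$, and let $L'=\min\{L,\gH b\}$. Then
\[
\E[L-L']=\int[\Delta-bH]_+\le V_rb^{1-r},\qquad\E L'\le-a,\qquad
\E L'^2\le\gH V_2 .
\]
In the LDP case $\Delta\le e^{\varepsilon_0}H$, so $L'=L$. For $t=a/(\gH V)$,
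Bernstein's bound on the moment generating function gives
\[
\E e^{tL'}\le\exp\Big(-ta+\frac{t^2\gH V_2}{2(1-t\gH b/3)}\Big)
=\exp\Big(-\frac{a^2}{2\gH V}\Big).
\]
Now apply Theorem~\ref{thm:reduction} and Lemma~\ref{lem:parv}, using
$[x]_+\le e^{tx}/(et)$ and $k+1\ge\gH n'$.
\end{proof}

The same calculation with the ordinary blanket has $\int\Delta^2/\inf_z\R(z)$ in
place of $V_2=\sup_z\int\Delta^2/\R(z)$. The signed decomposition thus moves the
worst case over $z$ outside the integral. What remains are the moments of the
lower-bound GPARVs.

\subsection{Comparison for common local randomizers}

Table~\ref{tab:mass} compares the two blanket masses. The first four values of
$\gamma$ are from~\cite{su}. The bounds on $\gH(\R)$ follow from the first claim
of Theorem~\ref{thm:composition}. We take $\mu$ to be the output on the all-zero
encoding for RAPPOR and OUE, the centered Gaussian in the last row, and the
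uniform distribution otherwise. In the last row,
$\gamma=\E\exp(-\|\xi\|_2/\sigma-1/(2\sigma^2))$ for a standard Gaussian vector
$\xi$. The stated bound follows from Gaussian concentration and
$\E\|\xi\|_2\ge\sqrt{d-1}$.

\begin{table}[ht]
\centering
\caption{Blanket masses. For BLH, RAPPOR and OUE, $\gamma$ is the limit for
large domains.}
\label{tab:mass}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & ordinary blanket $\gamma$ & lower bound on $\gH(\R)$\\
\midrule
$D$-ary randomized response & $\frac{D}{e^{\varepsilon_0}+D-1}$
 & $\frac{D}{e^{\varepsilon_0}+D-1}\cdot\frac{D}{e^{-\varepsilon_0}+D-1}$\\
Binary Local Hash (BLH) & $\frac2{e^{\varepsilon_0}+1}$
 & $\frac{4e^{\varepsilon_0}}{(e^{\varepsilon_0}+1)^2}$\\
RAPPOR & $e^{-\varepsilon_0/2}$
 & $\frac1{e^{\varepsilon_0/2}+e^{-\varepsilon_0/2}-1}$\\
Optimized Unary Encoding (OUE) & $\frac{1+e^{-\varepsilon_0}}2$
 & $\frac{(e^{\varepsilon_0}+1)^2}{2(e^{2\varepsilon_0}+1)}$\\
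$m$-joint binary RR, $\tau=\tanh(\varepsilon_1/2)$ & $(1-\tau)^m$
 & $(1-\tau^2)^m$\\
$x+\mathcal N(0,\sigma^2I_d)$, $\|x\|_2\le1$ & $\le e^{-\sqrt{d-1}/\sigma}$
 & $e^{-1/\sigma^2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Joint Composition]
Consider $m$ binary randomized responses with budget $\varepsilon_1$ each. Let
$P_0,P_1$ be the output distributions of two inputs that differ in every
attribute, and let $A=(1+3\tau^2)/(1-\tau^2)$. If $z$ differs from the first
input in $d$ attributes, then $\int(P_0-P_1)^2/\R(z)=A^d+A^{m-d}-2$. Hence, for
every crowd,
\[
\int\frac{(P_0-P_1)^2}{H}\le A^m-1,\qquad\text{whereas}\qquad
\int\frac{(P_0-P_1)^2}{\inf_z\R(z)}=2\,\frac{(1+\tau^2)^m-(1-\tau^2)^m}{(1-\tau)^m}.
\]
For a fixed total budget $\varepsilon_0=m\varepsilon_1$, the second right-hand
side divided by the first tends to $e^{\varepsilon_0/2}$ as $m\to\infty$. For
$\varepsilon_1=1/\sqrt m$, the first tends to $e-1$ and the second is
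$e^{(1/2+o(1))\sqrt m}$.

In the latter regime $\gH(\R)\to e^{-1/4}$. Moreover,
$V_r\le(1+e^\varepsilon)^re^{r(r-1)/2}$, because an $\varepsilon_1$-LDP
randomizer has $\mathrm D_r\le r\varepsilon_1^2/2$~\cite{bun}.
Theorem~\ref{thm:closed} is therefore uniform in $m$, while the ordinary blanket
is empty with high probability until $n=e^{(1/2+o(1))\sqrt m}$. Treating the
report as approximately private~\cite{feldman} also removes the dependence on
$m$, but with a clone probability of only $e^{-\Theta(\sqrt{\log(n/\delta)})}$.
\end{example}

\section{Discussion: Beyond the Harmonic Blanket}\label{sec:discussion}

Theorem~\ref{thm:optimal} shows that the additive error is unavoidable when
i.i.d.\ samples are split off. It does not show that the error is needed in the
privacy inequality of Theorem~\ref{thm:reduction}, and we leave this open.

The harmonic mean is optimal among power means, but a particular crowd may admit
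a larger blanket, as Remark~\ref{rem:trim} illustrates. For bounded densities,
Theorem~\ref{thm:dichotomy} decides which signed decompositions become nearly
non-negative after shuffling. We do not know such a criterion for unbounded
densities.

\section{Limitation}\label{sec:limitation}

We have not computed the constants in Theorem~\ref{thm:main}, and those implied
by the proof are large. Our bounds improve on the optimal non-negative
decomposition when $\gH n$ is large. They do not yet replace the numerical
certificates of~\cite{su,takagi} for moderate $n$.

The harmonic blanket also depends on the inputs of the crowd. The FFT evaluation
of Theorem~\ref{thm:reduction} therefore applies to one crowd at a time, and our
bound over all crowds passes through Bernstein's inequality. Finally, all
results assume that the randomizers are chosen non-adaptively.

\section{Conclusion}

The optimality of the privacy blanket rests on the sign of the left-overs. We
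showed that shuffling makes this constraint unnecessary, and that a variance
condition takes its place. Every crowd then contains its harmonic blanket, up to
an error that is exponentially small in the number of blanket messages. The new
blanket obeys the composition rules of the old one, and remains large in
high-dimensional settings where the old one vanishes.

\begin{thebibliography}{99}
\small
\bibitem{balle} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy
blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition
Functions}. Springer, 2016.
\bibitem{bun} M.~Bun and T.~Steinke. Concentrated differential privacy:
Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{cheu} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling. \emph{EUROCRYPT}, 2019.
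\bibitem{dkt} C.~Daskalakis, G.~Kamath, and C.~Tzamos. On the structure,
covering, and learning of Poisson multinomial distributions. \emph{FOCS}, 2015.
\bibitem{erlingsson} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan,
K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central
differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem{feldman} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the
clones: A simple and nearly optimal analysis of privacy amplification by
shuffling. \emph{FOCS}, 2021.
\bibitem{han} Y.~Han and J.~Niles-Weed. Approximate independence of permutation
mixtures. arXiv:2408.09341, 2024.
\bibitem{lou} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient
reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem{mccullagh} P.~McCullagh. An asymptotic approximation for the permanent
of a doubly stochastic matrix. \emph{J.~Stat.\ Comput.\ Simul.}, 84, 2014.
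\bibitem{roos} B.~Roos. Closeness of convolutions of probability measures.
\emph{Bernoulli}, 16, 2010.
\bibitem{shvets} A.~Shvets. Fixed-composition shuffle asymptotics in the
full-support Gaussian regime. arXiv:2602.09029, 2026.
\bibitem{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive
matrices and doubly stochastic matrices. \emph{Ann.\ Math.\ Statist.}, 35, 1964.
\bibitem{stam} A.~J.~Stam. Some inequalities satisfied by the quantities of
information of Fisher and Shannon. \emph{Information and Control}, 2, 1959.
\bibitem{su} P.~Su, H.~Cheng, and P.~Wang. Decomposition-based optimal bounds for
privacy amplification via shuffling. arXiv:2504.07414, 2025.
\bibitem{takagi} S.~Takagi and S.~P.~Liew. Analysis of shuffling beyond pure
local differential privacy. arXiv:2601.19154, 2026.
\end{thebibliography}

\appendix
\section{Permanents of Signed Matrices}\label{app:permanent}

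\subsection{Proof of Lemma~\ref{lem:wick}}

Take a singular value decomposition $A/n=\sum_l\sigma_lu_lv_l^*$ and independent
standard complex Gaussians $\xi_l$. Put $X=\sum_l\sqrt{n\sigma_l}\,\xi_lu_l$ and
$Y=\sum_l\sqrt{n\sigma_l}\,\xi_lv_l$. Then $\E X_i\overline{Y_j}=A_{ij}$, and
Wick's formula gives $\per A=\E\prod_iX_i\overline{Y_i}$. Both $\|X\|_2^2/n$ and
$\|Y\|_2^2/n$ equal $\sum_l\sigma_l|\xi_l|^2$. By the inequality of arithmetic
and geometric means and $\E|\xi_l|^{2d}=d!$,
\[
|\per A|\le\E\Big(\sum_l\sigma_l|\xi_l|^2\Big)^n=n!\,h_n(\sigma_1,\dots,\sigma_n).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:permanent}}

Put $W=F/n$. Its entries are at most $B/n$ in absolute value, and its rows and
columns have Euclidean norm at most $B/\sqrt n$. Implied constants depend only on
$B$ and $\rho$.

\paragraph{Reduction to zero row and column sums.}
Let $\rho_1=(1+\rho)/2$. For a small constant $a>0$, set $\alpha=a(1-\rho)/2$,
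$\zeta=2Ba$, and
\[
\mathcal V=\Big\{v\in\mathbb R^n:\sum_jv_j=0,\ \|v\|_2\le a\sqrt n\Big\}.
\]
For $v\in\mathcal V$, the vector $z=W\mathbf 1+Wv$ satisfies
$\|z\|_2\le\rho_1a\sqrt n$ and $\|z\|_\infty\le\zeta$. Define
$\Phi(v)_i=\lambda/(1+z_i)-1$, where $\lambda\in[1-\zeta,1+\zeta]$ is chosen so
that the coordinates sum to zero. Then $\Phi(v)$ is the orthogonal projection of
$(-\lambda z_i/(1+z_i))_i$ onto $\mathbf 1^\perp$. For small $a$, it follows that
\[
\|\Phi(v)\|_2\le\frac{1+\zeta}{1-\zeta}\,\rho_1a\sqrt n\le a\sqrt n,\qquad
\|\Phi(v)\|_\infty\le\frac{2\zeta}{1-\zeta}.
\]
Define $\Psi$ in the same way from $W^\top$. By Brouwer's theorem there are
$u,v\in\mathcal V$ with $u=\Phi(v)$ and $v=\Psi(u)$.

The matrix with entries $(1+u_i)(1+F_{ij})(1+v_j)$ has all row means equal to
$\lambda$. Its column means are also equal to each other, and hence to $\lambda$.
It can thus be written as $\lambda(J+F')$, where $F'$ has zero row and column
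sums. We have $|F'_{ij}-F_{ij}|=O(a)$, so for small $a$ we get $|F'_{ij}|\le B+1$
and $\|F'\|_{\mathrm{op}}\le\rho_1n$. All scaling factors are positive, so
$\per(J+F')$ and $\per(J+F)$ have the same sign. After renaming $B$ and $\rho$,
we may assume that $F$ has zero row and column sums.

\paragraph{Terms of high degree.}
Let $p_k$ be the sum of the permanents of all $k\times k$ submatrices of $W$,
with $p_0=1$. Then
\[
\frac{\per(J+zF)}{n!}=\sum_{k=0}^nt_kz^k,\qquad
t_k=\frac{n^k}{n(n-1)\cdots(n-k+1)}\,p_k .
\]
Let $r=\rho^{-1/2}>1$. The singular values $\sigma_l$ of $W$ satisfy
$r\sigma_l\le\sqrt\rho$ and $\sum_l\sigma_l^2\le B^2$, so
$\sum_l\sigma_l\le B\sqrt n$. For $|z|=r$, the non-zero singular values of
$(J+zF)/n$ are $1$ and the non-zero $r\sigma_l$. Lemma~\ref{lem:wick} bounds the
polynomial on this circle by $\prod_l(1-r\sigma_l)^{-1}=e^{O(\sqrt n)}$. By
Cauchy's estimate,
\begin{equation}\label{eq:high}
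|t_k|\le e^{O(\sqrt n)}r^{-k}.
\end{equation}

\paragraph{Terms of low degree.}
The indicator that $i_1,\dots,i_k$ are distinct is the determinant of their
equality matrix, namely $\sum_{\sigma\in S_k}\sgn(\sigma)\prod_e\one[i_e=i_{\sigma(e)}]$.
Using this for both rows and columns, we obtain
\[
k!\,p_k=\sum_{\sigma,\sigma'\in S_k}\sgn(\sigma)\sgn(\sigma')\val(\sigma,\sigma').
\]
Here $\val(\sigma,\sigma')$ is the sum of $\prod_eW_{i_ej_e}$ over all sequences
$(i_e)$ that are constant on the cycles of $\sigma$ and $(j_e)$ that are constant
on the cycles of $\sigma'$. View the pair as a bipartite multigraph whose
vertices are the cycles and whose edges are $1,\dots,k$. Signs and values are
multiplicative over connected components. A vertex of degree one makes the value
zero, because $W$ has zero row and column sums, so we discard such pairs.

Call a component \emph{plain} if all its degrees equal two. A plain component
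with $2\ell$ edges has sign $+1$ and value $\tr(WW^\top)^\ell$, and there are
$(2\ell-1)!$ such components on a given edge set. The exponential formula gives
the identity of formal power series
\begin{equation}\label{eq:factor}
\sum_kp_kx^k=A(x)\Big(1+\sum_{k\ge1}b_kx^k\Big),\qquad
A(x)=\exp\sum_{\ell\ge1}\frac{\tr(WW^\top)^\ell}{2\ell}x^{2\ell},
\end{equation}
where $k!\,b_k$ is the contribution of the pairs without a plain component. The
series $A$ has non-negative coefficients. Since
$\tr(WW^\top)^\ell\le B^2\rho^{2\ell-2}$, we have $A(r)=O(1)$.

To bound $b_k$, split the edges into paths whose endpoints have degree at least
three and whose interior vertices have degree two. The endpoints of a path may
coincide. Summing over the interior indices of a path with $\ell$ edges gives an
entry of an alternating product of $\ell$ copies of $W$ and $W^\top$. Its
absolute value is at most $B/n$ if $\ell=1$, and at most $B^2\rho^{\ell-2}/n$
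otherwise. In both cases it is at most $D^2\rho^\ell/n$, where $D=B/\rho$.
Assign a factor $D/\sqrt n$ to each end of each path, and sum over the remaining
indices. This gives
\[
|\val(\sigma,\sigma')|\le\rho^kw(\sigma)w(\sigma'),\qquad
w(\sigma)=\prod_{\text{cycles of $\sigma$ of length }\ell\ge3}n\,(D/\sqrt n)^\ell .
\]
Let $w_k$ be the sum of $w(\sigma)$ over permutations without fixed points, and
let $w_k'$ be the sum over those that also have a cycle of length at least three.
Then $|b_k|\le2\rho^kw_kw_k'/k!$. The exponential generating functions of $w_k$
and $w_k'$ are $e^{x^2/2+E(x)}$ and $e^{x^2/2}(e^{E(x)}-1)$, where
\[
E(x)=n\sum_{\ell\ge3}\frac{(Dx/\sqrt n)^\ell}{\ell}.
\]
For $k\le n/(4D^2)$ we have $E(\sqrt k)\le E_k:=D^3k^{3/2}/\sqrt n$. Both series
have non-negative coefficients, so evaluating them at $x=\sqrt k$ yields
\[
|b_k|\le2\rho^k\,k!\,(e/k)^kE_ke^{2E_k}\le2e\sqrt k\,\rho^kE_ke^{2E_k}.
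\]
Choose a constant $\beta>0$ with $\beta\le1/(4D^2)$, $\beta\le1-1/r$ and
$e^{2D^3\sqrt\beta}\le\rho^{-1/4}$. For $k\le\beta n$ we have
$E_k\le D^3\sqrt\beta\,k$, and hence
\begin{equation}\label{eq:low}
\sum_{1\le k\le\beta n}|b_k|r^k\le\frac{2eD^3}{\sqrt n}\sum_{k\ge1}k^2\rho^{k/4}
=O(n^{-1/2}).
\end{equation}

\paragraph{Positivity.}
For $k\le\beta n$, the factor that multiplies $p_k$ in $t_k$ lies in $[1,r^k]$.
In~\eqref{eq:factor}, the terms that come from $A(x)\cdot1$ are non-negative and
include the constant term $1$. Combining~\eqref{eq:high} and~\eqref{eq:low}, we
obtain
\[
\frac{\per(J+F)}{n!}\ge1-A(r)\sum_{1\le k\le\beta n}|b_k|r^k
-e^{O(\sqrt n)}\sum_{k>\beta n}r^{-k}=1-O(n^{-1/2}).
\]
This is positive for all large $n$. \qed

\end{document}
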